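# Constraint Aggregation without Convexity: an Algorithm and Nearly Matching Lower Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

A constraint aggregation method replaces a problem with $m$ inequality constraints by a sequence of subproblems, each containing a few nonnegative combinations of them. We study such methods without convexity assumptions, for residuals of Euclidean norm at most 1. The goal is to reach the best lower bound given by $K$ normalized combinations, each relaxed by $\varepsilon$. Subproblems are the only access to the problem, and each costs one step.

We reach this bound in $O(K\varepsilon^{-2}\log 2K)$ steps with $O(K\varepsilon^{-2}\log 2K)$ constraints per subproblem, whatever the numbers of variables and original constraints. The auxiliary work is polynomial for fixed $\varepsilon$. For $K\ge2$, small $\varepsilon$ and large $m$, both figures are optimal up to logarithms. In particular, subproblems with $r\le m/8$ constraints force $\exp(\Omega(K\min\{m,\varepsilon^{-2}\}/r))$ steps. For fixed $2\le K\le r$, small $\varepsilon$ and $m\ge 8r$, the optimal number of steps is $\exp(\Theta(\tau))$, where $\tau=m\ln(1+1/(m\varepsilon^2))$. For $K=1$, $O(\tau)$ steps suffice.

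## 1 Introduction

Ermoliev, et al. (1997) showed that a convex problem with many constraints can be solved through subproblems with one aggregated constraint. Digas, et al. (1998) extended the principle to problems with one nonconvex scalar variable, and used it to find the least premium that lets a group of insurers survive every admissible catastrophe. Their method averages successive solutions, so it needs convexity in all other variables. A single indivisible contract can defeat it.

In this paper we ask what aggregation can achieve for an arbitrary nonconvex problem. Several aggregated constraints are then needed at once. Choosing the best $K$ of them is the generalized surrogate dual problem (Glover, 1975). For $K=1$ the dual function is quasiconcave and cutting planes apply (see Boros, 1986). For $K\ge2$ quasiconcavity is lost (Karwan and Rardin, 1980; Müller, et al., 2022). Müller, et al. give a convergent algorithm for this case, but we know of no earlier polynomial upper estimate, or exponential lower estimate, for the number of subproblems. The sampling method of Clarkson (1995) handles integer programs, with subproblems whose size grows with the number of variables.

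We show that a method confined to two aggregated constraints may need exponentially many subproblems to match the best two. If it may use about $\varepsilon^{-2}$ times as many constraints as it competes with, a number of subproblems nearly linear in $K$ is enough. Up to logarithms, no smaller factor gives a polynomial count. These statements concern lower bounds on the optimal value, residuals normalized in the Euclidean norm, and methods that learn about the problem only by solving subproblems.

Several tools come from learning theory. The algorithm combines the perceptron estimate of Novikoff (1962), experts indexed by sets of past steps (Ben-David, et al., 2009), and weight doubling with sampling (Littlestone, 1988; Clarkson, 1995; Brönnimann and Goodrich, 1995). The lower estimates use the scheme of approximate fingerprints of Angluin (1990). Their closest relative is the result of Maass and Turán (1994) that two half-planes on a grid are much harder to learn than one.

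Section 2 poses the problem. The algorithm is given in section 3, and section 4 states the estimates for all methods. Sections 5 and 6 contain the proofs.

## 2 Optimization problem and aggregated bounds

In the model of Digas, et al. (1998), company $j$ has capital $a_j$ and insures a share $x_{ij}$ of the property $D_i$ in cell $i$, at transaction cost $c_{ij}$. The shares of each cell are nonnegative and sum to 1. If the cells in a set $I$ are damaged, the company's risk at premium $p$ is

$$\sum_{i\in I}D_ix_{ij}+\sum_i(c_{ij}-p)x_{ij}-a_j. \tag{2.1}$$

One seeks the least $p\ge 0$ for which some shares make (2.1) nonpositive for all companies and all admissible $I$.

Take one indivisible cell and two companies, with $D_1+c_{1j}=4$ and $a_j=1$. The optimal premium is 3. Yet any single weighted sum of the two risks is nonpositive at $p=2$ if the cell goes to the company with the smaller weight. So one aggregated constraint cannot certify more than 2.

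We consider the general problem

$$\text{minimize } f(z),\qquad h(z)\le0,\qquad z\in Z. \tag{2.2}$$

Here $Z$ is any set and $h:Z\to R^m$. We assume that (2.2) is feasible, denote its value by $p_*$, and scale the constraints so that

$$|h(z)|\le1\qquad(z\in Z), \tag{2.3}$$

where $|\cdot|$ is the Euclidean norm. We write $y_+$ for the componentwise positive part of $y$, put $y_-=y_+-y$, and let $\mathbf 1=(1,\dots,1)$.

The *aggregated problem* with weight vectors $\lambda_1,\dots,\lambda_r\ge0$ is

$$\text{minimize } f(z),\qquad \langle\lambda_i,h(z)\rangle\le0\quad(i=1,\dots,r),\qquad z\in Z. \tag{2.4}$$

We call $r$ its *width* and assume that all such problems have minimizers. Every minimizer satisfies $f(z)\le p_*$.

Let $\Lambda=\{\lambda\ge0:|\lambda|\le1\}$ and $0<\varepsilon\le1$. Define

$$v_K(\varepsilon)=\sup_{\lambda_1,\dots,\lambda_K\in\Lambda}\ \inf\{f(z):\ z\in Z,\ \langle\lambda_k,h(z)\rangle\le\varepsilon\ \ (k=1,\dots,K)\}, \tag{2.5}$$

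$$p_\varepsilon=\inf\{f(z):\ z\in Z,\ |h(z)_+|\le\varepsilon\}.$$

Then $v_K(\varepsilon)\le p_\varepsilon\le p_*$. If $Z$ is compact and $f,h$ are continuous, compactness gives $v_K(\varepsilon)\to p_\varepsilon$ as $K\to\infty$ and $p_\varepsilon\to p_*$ as $\varepsilon\to0$.

Call a list $z^1,\dots,z^T$ of minimizers of aggregated problems *complete* if, for all $\lambda_1,\dots,\lambda_K\in\Lambda$, some $z^t$ satisfies the $K$ inequalities in (2.5). A complete list gives

$$v_K(\varepsilon)\le\max_t f(z^t)\le p_*. \tag{2.6}$$

A *method of width $r$* knows $K,\varepsilon,m$. At each step it chooses $r$ weight vectors, some possibly zero, and receives a minimizer $z$ of (2.4) together with $f(z)$ and $h(z)$. It may use randomization and unlimited computation.

Let $T(K,r,\varepsilon,m)$ be the least number of steps within which some such method outputs a number in $[v_K(\varepsilon),p_*]$ with probability at least $2/3$, for every problem (2.2), (2.3) and every choice of minimizers. All our upper estimates of $T$ are attained by deterministic methods.

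## 3 Solution algorithm

Fix $K\ge1$ and $\varepsilon$, and put

$$\alpha=\frac1{8K},\qquad n=\Big\lfloor\frac3{\varepsilon^2}\Big\rfloor,\qquad r_0=\Big\lceil\frac{1200K\ln(64K)}{\varepsilon^2}\Big\rceil,\qquad T_0=\Big\lceil\frac{6K\log_2(16K)}{\varepsilon^2}\Big\rceil.$$

The algorithm stores sets $S$ of past steps. Each has a mass $w(S)>0$ and defines the weight vector

$$\lambda_S=\Big(\sum_{s\in S}h(z^s)\Big)_+. \tag{3.1}$$

We say that $S$ *detects* $z$ if $\langle\lambda_S,h(z)\rangle>1$. Initially only the empty set is stored, with mass 1. Step $t=1,2,\dots$ has three parts.

1. Draw $r_0$ stored sets independently, with probabilities proportional to their masses. Solve (2.4) with their weight vectors, obtaining $z$.
2. If the sets detecting $z$ carry more than a fraction $\alpha$ of the total mass, return to part 1. Otherwise put $z^t=z$.
3. Double the mass of each stored set that detects $z^t$. Keep the mass of every other stored set $S$ and, if $|S|<n$, also store $S\cup\{t\}$ with mass $\alpha w(S)$.

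Formula (3.1) applies the rule of Digas, et al. (1998), which weights each constraint by its violation, to the total residual of a group of trial points. Without convexity we do not know which trial points belong together, and the masses serve to find out.

**Theorem 3.1** *For every problem (2.2), (2.3), each step solves at most two aggregated problems in expectation. For all $\lambda\in\Lambda$ and $T\ge1$,*

$$\#\{t\le T:\ \langle\lambda,h(z^t)\rangle>\varepsilon\}<\frac T{2K}+\frac{3\log_2(16K)}{\varepsilon^2}. \tag{3.2}$$

*The list $z^1,\dots,z^{T_0}$ is complete, so (2.6) holds. The draws can be replaced by deterministic choices that are never repeated. Hence $T(K,r_0,\varepsilon,m)\le T_0$ for all $m$.*

**Remark 3.1** At most $(eT_0/n)^n$ sets are stored during $T_0$ steps. Outside the subproblems, the randomized algorithm therefore uses $m(2K)^{O(1/\varepsilon^2)}$ arithmetic operations in expectation. This is polynomial for fixed $\varepsilon$, but not in $1/\varepsilon$. The trial points need not be feasible in (2.2).

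For problems with few integer variables, a sufficient value of $K$ is known in advance.

**Proposition 3.1** *Let $C\subset R^d\times R^l$ be convex and compact. Let $Z$ consist of the triples $(p,y,x)$ with $p\in[0,\bar p]$, $(y,x)\in C$ and $y$ integer, and let $f=p$. Suppose that the components of $h$ are continuous on $[0,\bar p]\times C$, convex in $(y,x)$ and nonincreasing in $p$. Then $v_{2^d}(\varepsilon)=p_\varepsilon$. Thus the algorithm finds a number in $[p_\varepsilon,p_*]$ with width and number of steps $O((d+1)2^d\varepsilon^{-2})$.*

This covers the insurance problem in which $d$ of the shares must be multiples of prescribed lots. After the scaling (2.3), the estimate does not depend on the lot sizes or on the numbers of cells, companies and scenarios.

## 4 Number of steps versus width

The next two theorems show that neither figure in Theorem 3.1 can be reduced substantially.

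**Theorem 4.1** *There is an absolute constant $c>0$ such that, for $K\ge2$, $1\le r\le m/8$ and $\varepsilon\le1/12$,*

$$T(K,r,\varepsilon,m)\ge\frac13\exp\Big(c\,\frac Kr\min\{m,\varepsilon^{-2}\}\Big). \tag{4.1}$$

*For all $1\le K\le r$, all $m$ and all $\varepsilon\le1$,*

$$T(K,r,\varepsilon,m)\le\big\lceil Km\,(9/\varepsilon)^{2Km/r}\ln(9/\varepsilon)\big\rceil. \tag{4.2}$$

**Theorem 4.2** *If $K,r\ge1$, $\varepsilon\le1/5$ and $m\ge(rK/\varepsilon^2)^2$, then*

$$T(K,r,\varepsilon,m)>K\lfloor1/(25\varepsilon^2)\rfloor.$$

Let $K\ge2$ and $\varepsilon\le1/12$, and consider methods whose width does not depend on $m$. By Theorem 4.2 they need $\Omega(K\varepsilon^{-2})$ steps. By (4.1), a number of steps polynomial in $K/\varepsilon$ requires width $\Omega(K\varepsilon^{-2}/\ln(K/\varepsilon))$. Theorem 3.1 meets both requirements at once, up to logarithms.

Theorem 4.1 also describes the tradeoff at finer accuracy. Let $m^{-A}\le\varepsilon\le\min\{m^{-1/2},1/12\}$ with $A$ fixed. Then, throughout the range $2\le K\le r\le m/8$, the number $\ln(3T)$ lies between constant multiples of $Km/r$ and $(Km/r)\ln m$.

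For fixed width we can remove the logarithmic gap. Put

$$\tau=m\ln\Big(1+\frac1{m\varepsilon^2}\Big).$$

**Theorem 4.3** *One has $T(1,1,\varepsilon,m)\le42\tau$. If $2\le K\le r\le m/8$ and $\varepsilon\le1/12$, then*

$$\tfrac13\exp(c_r\tau)\le T(K,r,\varepsilon,m)\le\exp(42\,\tau K\ln K), \tag{4.3}$$

*where $c_r>0$ depends only on $r$.*

The case $r=K$ is that of the generalized surrogate dual. The lower estimate applies, in particular, to the basic algorithm of Müller, et al. (2022).

One range remains open. When $m$ is much larger than $\varepsilon^{-2}$ and $K\ll r\ll K\varepsilon^{-2}$, we have no upper estimate matching (4.1).

## 5 Justification of the upper estimates

The first lemma is a margin bound, proved by the Gaussian change of measure used in McAllester (2003).

**Lemma 5.1** *Let $\nu$ be a finitely supported probability measure on the ball $|\lambda|\le R$. Let $0<\alpha\le1$ and $r\ge(16R^2\ln(8/\alpha)+4)/\alpha$. With probability at least $1/2$, an independent sample $\lambda_1,\dots,\lambda_r$ from $\nu$ has the following property: every $h$ with $|h|\le1$ and $\langle\lambda_i,h\rangle\le0$ for all $i$ satisfies*

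$$\nu\{\lambda:\langle\lambda,h\rangle>1\}\le\alpha.$$

**Proof.** For $u\in R^m$ put

$$P(u)=\nu\{\lambda:\langle\lambda,u\rangle>1/2\},\qquad N(u)=\#\{i:\langle\lambda_i,u\rangle>1/2\},$$

and let $F(u)=rP(u)/2-N(u)$. For fixed $u$, the mean of $e^{-N(u)}$ over the sample is

$$\big(1-(1-e^{-1})P(u)\big)^r\le e^{-rP(u)/2}.$$

Let $\xi$ be a centered Gaussian vector with covariance $\sigma^2I$, where $\sigma^{-2}=8R^2\ln(8/\alpha)$. Then $Y=E_\xi e^{F(\xi)}$ has mean at most 1 over the sample. Hence $Y<e$ with probability at least $1/2$.

Suppose that some $h$ violates the stated property. For $|\lambda|\le R$, each of the events $\pm\langle\lambda,\xi\rangle\ge1/2$ has probability at most $\exp(-1/(8\sigma^2R^2))=\alpha/8$. Therefore

$$E_\xi P(h+\xi)\ge7\alpha/8,\qquad E_\xi N(h+\xi)\le r\alpha/8,\qquad E_\xi F(h+\xi)\ge r\alpha/4.$$

Shifting the Gaussian density by $h$ and applying Jensen's inequality, we get

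$$\ln Y=\ln E_\xi\exp\Big(F(h+\xi)-\frac{\langle h,\xi\rangle}{\sigma^2}-\frac{|h|^2}{2\sigma^2}\Big)\ge\frac{r\alpha}4-4R^2\ln\frac8\alpha\ge1.$$

So no such $h$ exists when $Y<e$. ∎

**Proof of Theorem 3.1.** Write $h^t=h(z^t)$. Componentwise, $(y+h)_+\le(y_++h)_+$. Hence, if $S$ does not detect $z^t$,

$$|\lambda_{S\cup\{t\}}|^2\le|\lambda_S+h^t|^2\le|\lambda_S|^2+3. \tag{5.1}$$

Every stored set thus satisfies $|\lambda_S|^2\le3|S|\le9/\varepsilon^2$. Lemma 5.1 applies with $R=3/\varepsilon$ and $r=r_0$. A sample with the property in that lemma passes the test in part 2, whichever minimizer is returned. This proves the assertions about repetitions and deterministic choices.

In one step, doubling adds at most a fraction $\alpha$ to the total mass, and so do the new sets. After $T$ steps the total mass is at most

$$(1+2\alpha)^T\le e^{T/(4K)}. \tag{5.2}$$

Fix $\lambda\in\Lambda$ and let $B=\{t\le T:\langle\lambda,h^t\rangle>\varepsilon\}$. We follow one stored set $S\subset B$, starting from the empty set. At a step $t\notin B$ we keep $S$, and its mass does not decrease. At a step $t\in B$ at which $S$ detects $z^t$ we also keep it, and its mass doubles.

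At any other step we pass to $S'=S\cup\{t\}$. By (5.1),

$$\varepsilon|S'|<\Big\langle\lambda,\sum_{s\in S'}h^s\Big\rangle\le|\lambda_{S'}|\le\sqrt{3|S'|}.$$

Thus $|S'|\le n$, so $S'$ is indeed stored, with mass $\alpha w(S)$.

There are at most $n$ such passages. The final set therefore has mass at least $2^{|B|}(\alpha/2)^n$. Comparison with (5.2) gives

$$|B|\le\frac T{4K\ln2}+n\log_2(16K),$$

which implies (3.2). For $T=T_0$ we obtain $|B|<T_0/K$. The sets $B$ belonging to $K$ vectors cannot cover all the steps, so the list is complete. ∎

**Proof of Proposition 3.1.** We may assume $p_\varepsilon>0$. Fix $0\le v<p_\varepsilon$. Consider the finitely many integer points $y$ in the projection of $C$ to $R^d$. Since $\max_{\lambda\in\Lambda}\langle\lambda,h\rangle=|h_+|$, the minimax theorem gives for each of them a vector $\lambda_y\in\Lambda$ with

$$\langle\lambda_y,h(v,y,x)\rangle>\varepsilon\quad\text{whenever }(y,x)\in C.$$

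Let $C_y$ be the projection to $R^d$ of the convex set

$$\{(y',x)\in C:\langle\lambda_y,h(v,y',x)\rangle\le\varepsilon\}.$$

Since $y\notin C_y$, these sets have no common integer point.

By Doignon (1973), a finite family of convex sets in $R^d$ with no common integer point has a subfamily of at most $2^d$ members with the same property. Take the corresponding vectors $\lambda_y$. By monotonicity in $p$, each $z\in Z$ with $p\le v$ has $\langle\lambda_y,h(z)\rangle>\varepsilon$ for one of them. Hence $v_{2^d}(\varepsilon)\ge v$. Let $v\to p_\varepsilon$ and apply Theorem 3.1. ∎

**Proof of (4.2).** Put $s=\lfloor r/K\rfloor$, $N=(9/\varepsilon)^m$ and $\delta=N^{-1/s}$. Choose $\varepsilon/4$-nets $\Lambda_0$ in $\Lambda$ and $U$ in the unit ball, each with at most $N$ points. We maintain a set $V$ of $K$-tuples, initially $\Lambda_0^K$.

Say that a tuple *misses* $u$ if $\langle\lambda,u\rangle\le\varepsilon/4$ for all its members. Let $U'$ consist of the points of $U$ missed by less than a fraction $\delta$ of $V$. A given point of $U'$ is missed by all of $s$ independent uniform tuples from $V$ with probability less than $1/N$. So there are $s$ tuples that have no commonly missed point in $U'$. Solve (2.4) with their members, and let $h$ be the residual of the minimizer.

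The point of $U$ nearest to $h$ is missed by all $s$ tuples, so it lies outside $U'$. Consequently at least a fraction $\delta$ of the tuples in $V$ have $\langle\lambda,h\rangle\le\varepsilon/2$ for all their members. Delete these tuples and repeat.

After at most $\lceil\delta^{-1}K\ln N\rceil$ steps, $V$ is empty. Every tuple in $\Lambda^K$ is within $\varepsilon/4$, member by member, of a deleted one. Hence the list of minimizers is complete. Finally, $s\ge r/(2K)$. ∎

For Theorem 4.3 we use a Gaussian version of the center of gravity method (see Nemirovski and Yudin, 1983, for the classical one). It rests on two known facts.

- A closed half-space containing the centroid of a log-concave probability density has measure at least $1/e$ (Lovász and Vempala, 2007).
- The centered Gaussian measure of a finite intersection of slabs symmetric about the origin is at least the product of their measures (Šidák, 1967).

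**Lemma 5.2** *Let $\ell=\lfloor40\tau\rfloor+1$. There is a deterministic rule that alternately proposes a vector $\lambda\ge0$ and receives a vector $h$ with $|h|\le1$ and $\langle\lambda,h\rangle\le0$, and halts after receiving at most $\ell$ vectors. When it halts, no $\theta\in\Lambda$ satisfies $\langle\theta,h\rangle>\varepsilon$ for all the received vectors.*

**Proof.** Let $\gamma_\sigma$ be the centered Gaussian measure with covariance $\sigma^2I$. Put $\sigma_0=\var\!\varepsilon/4$, that is, one quarter of $\varepsilon$, and $\sigma^2=\sigma_0^2+1/m$.

We maintain a polyhedron $P$, initially $R^m$. Let $q$ be its centroid under $\gamma_\sigma$. If $|q_-|>\varepsilon/2$, put $a=q_-/|q_-|$. Otherwise propose $q_+$ and let $a$ be the received vector. Then cut $P$ by the inequality $\langle a,y-q\rangle\ge0$. Halt if $a=0$ or after $\ell$ cuts.

Suppose that a vector $\theta$ as in the statement exists. In both cases $\langle a,\theta-q\rangle>\varepsilon/2$. Hence $\ell$ cuts are made, and the final polyhedron contains $\theta+E$, where $E$ is the intersection of the $\ell$ slabs $|\langle a,y\rangle|\le\varepsilon/2$. Each slab has $\gamma_{\sigma_0}$-measure at least $0.95$.

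The two facts above, the symmetry of $E$ and a comparison of densities give

$$(1-e^{-1})^\ell\ge\gamma_\sigma(\theta+E)\ge e^{-1/(2\sigma^2)}\gamma_\sigma(E)\ge e^{-1/(2\sigma^2)}(\sigma_0/\sigma)^m\,0.95^\ell.$$

With $x=16/(m\varepsilon^2)$ this yields

$$0.4\,\ell\le\frac m2\Big(\frac x{1+x}+\ln(1+x)\Big)\le m\ln(1+x)\le16\tau,$$

contrary to the choice of $\ell$. ∎

**Proof of the upper estimates in Theorem 4.3.** Since $\tau\ge\ln2$, we have $\ell\le42\tau$. Lemma 5.2 settles the case $K=1$.

For $K\ge2$, build a tree whose nodes are joint states of $K$ copies of the rule. A node is a leaf if some copy has halted. At any other node, solve (2.4) with the $K$ proposals and create $K$ children. In child $k$, only copy $k$ receives the residual. This takes at most $K^{K\ell}$ subproblems.

Suppose that the list of minimizers is not complete. Then there are $\theta_1,\dots,\theta_K\in\Lambda$ such that every residual $h$ has $\langle\theta_k,h\rangle>\varepsilon$ for some $k$. Descend from the root, always choosing such a child $k$. By Lemma 5.2 no copy halts on this path, which is impossible in a finite tree. ∎

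## 6 Justification of the lower estimates

We first reduce the exponential estimates to a geometric question.

**Lemma 6.1** *Let $K\ge2$ and $2D\le m$, and let $\theta$ be a random vector in the unit ball of $R^D$. Suppose that for every subspace $L\subset R^D$ of dimension at most $r$ there is a vector $w\perp L$ with*

$$|w|\le1,\qquad \Pr\{|\langle\theta,w\rangle|<3\varepsilon\}\le\delta. \tag{6.1}$$

*Then $T(K,r,\varepsilon,m)\ge\frac13\delta^{-\lfloor K/2\rfloor}$.*

**Proof.** For $w$ satisfying (6.1) put

$$z(w)=\tfrac12(w,-w,0)-\frac{\varepsilon}{4\sqrt m}\mathbf 1\in R^m.$$

Then $0<|z(w)|\le1$. If $\lambda=(\lambda',\lambda'',\lambda''')\ge0$ is nonzero and $w\perp\lambda'-\lambda''$, then $\langle\lambda,z(w)\rangle<0$.

Thus any $r$ nonzero aggregated constraints are satisfied strictly by some $z(w)$. The set of $r$-tuples of nonnegative unit vectors is compact, so a finite set $W$ of such vectors $w$ serves all tuples. Fix an order on $W$.

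Let $k=\lfloor K/2\rfloor$. Draw independent copies $\theta_1,\dots,\theta_k$ of $\theta$, and an independent fair bit $b$. Call $w\in W$ *retained* if $|\langle\theta_i,w\rangle|\ge3\varepsilon$ for some $i$. Define a random problem by

$$Z=\{0\}\cup\{z(w):w\text{ retained}\},\qquad h(z)=z,\qquad f(0)=b,\qquad f(z(w))=-1.$$

Ties in (2.4) are broken by the order on $W$.

The $2k$ vectors $((\theta_i)_+,(\theta_i)_-,0)$ and $((\theta_i)_-,(\theta_i)_+,0)$ lie in $\Lambda$. For each retained $w$, one of them has scalar product at least $3\varepsilon/2-\varepsilon/4>\varepsilon$ with $z(w)$. Hence $v_K(\varepsilon)=p_*=b$, and a successful method must output $b$.

Run a $T$-step method, with the same random choices, on the reference problem in which all of $W$ is retained. This run never receives the point 0, and it is independent of $b$ and of the $\theta_i$. Each of its answers is absent from the random problem with probability at most $\delta^k$. If none is absent, the two runs coincide, and the output equals $b$ with conditional probability at most $1/2$.

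The success probability is therefore at most $1/2+T\delta^k/2$. For this to reach $2/3$ we need $T\delta^k\ge1/3$. ∎

**Proof of (4.1).** Put

$$n=\min\{\lfloor m/2\rfloor,\lfloor1/(144\varepsilon^2)\rfloor\},\qquad J=\lceil2r/n\rceil,\qquad D=Jn.$$

Either $J=1$ and $D=n$, or $J\ge2$ and $D\le4r$. In both cases $2r\le D\le m/2$.

Split the $D$ coordinates into $J$ blocks of length $n$. To generate $\theta$, choose a block uniformly, fill it with $\sigma_j/\sqrt n$ for independent uniform signs $\sigma_j$, and put zeros elsewhere.

Let $\Pi$ be the orthogonal projection onto a subspace $L$ of dimension at most $r$. Its trace is at most $r$, so some diagonal entry $q=\Pi_{ii}$ satisfies $q\le r/D\le1/2$. Take $w=e_i-\Pi e_i$. Then

$$w\perp L,\qquad |w|\le1,\qquad w_i\ge1/2,\qquad \sum_{j\ne i}w_j^2=q-q^2\le r/D.$$

Suppose that the chosen block contains $i$. Since $3\varepsilon\le1/(4\sqrt n)$, the event $|\langle\theta,w\rangle|<3\varepsilon$ implies

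$$\sum_{j\ne i}\sigma_i\sigma_jw_j<-1/4,$$

where the sum runs over that block. By symmetry and Hoeffding's inequality, this has probability at most $\min\{1/2,e^{-D/(32r)}\}$.

For $J=1$ we get (6.1) with $\delta=e^{-n/(32r)}$. For $J\ge2$ the probability in (6.1) is at most $1-1/(2J)\le e^{-n/(8r)}$, so the same $\delta$ works. Lemma 6.1 now gives (4.1), because $\lfloor K/2\rfloor\ge K/3$ and $n\ge\min\{m,\varepsilon^{-2}\}/288$. ∎

This construction gains nothing once $\varepsilon$ is well below $m^{-1/2}$. To obtain the logarithm in $\tau$, we replace the signs by points of a moment curve.

**Lemma 6.2** *For every $r\ge2$ there are $a,Q_0>0$ with the following property. Let $Q\ge Q_0$ and $n\ge1$ be integers, and let*

$$\Gamma=\{(1,t,\dots,t^{2r}):\ t=1/Q,2/Q,\dots,1\}.$$

*Let $x=(x_1,\dots,x_n)$ be uniform on $\Gamma^n$. Then for every subspace $L\subset R^{(2r+1)n}$ of dimension at most $r$ there is $w\perp L$ with $|w|\le1$ and*

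$$\Pr\{|\langle w,x\rangle|<Q^{-a}\}\le(4r/Q)^{n/2}.$$

**Proof.** We may assume that $\dim L=r$. Constants denoted by $C$ depend only on $r$, and $Q$ is large in terms of $r$. For a set $I$ of blocks, $x_I$ and $L_I$ denote the restrictions of $x$ and $L$ to those blocks.

We construct two linear forms vanishing on $L$. The first is positive at most points whose restriction to a few selected blocks is close to that of $L$. The second is bounded away from zero at the points where it is not close. We then combine them at different scales.

*The first form.* The first $r+1$ coordinates of $r+1$ distinct points of $\Gamma$ have a Vandermonde determinant of modulus at least $Q^{-r(r+1)/2}$. If all these points are within $\kappa$ of a subspace of dimension at most $r$, that modulus is at most $C\kappa$. Put $\kappa=Q^{-r(r+1)/2-1}$. It follows that each set

$$S_j=\{y\in\Gamma:\operatorname{dist}(y,L_j)\le\kappa\}$$

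has at most $r$ points.

Take the polynomial $\prod_s(t-s)^2$, where $s$ runs over the parameters of the points of $S_j$. Its coefficients define a linear form $g_j$ on $R^{2r+1}$ of norm at most $4^r$. This form vanishes on $S_j$ and is at least $\beta=Q^{-2r}$ on $\Gamma\setminus S_j$. Put

$$g(x)=\frac1n\sum_jg_j(x_j).$$

Call $x\in\Gamma^n$ *typical* if $x_j\notin S_j$ for at least half of the blocks. A typical point has $g(x)\ge\beta/2$. The probability of not being typical is at most $2^n(r/Q)^{n/2}=(4r/Q)^{n/2}$.

In a matrix whose columns form a basis of $L$, choose $r$ rows whose determinant has the largest modulus. Let $\pi x$ be the point of $L$ that agrees with $x$ in these $r$ coordinates. By Cramer's rule, every coordinate of $\pi x$ is a combination of them with coefficients in $[-1,1]$. If $I_0$ is the set of blocks containing these coordinates, then $\pi x$ depends only on $x_{I_0}$, and

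$$|(\pi x)_j|\le C|x_{I_0}|\qquad(j=1,\dots,n). \tag{6.2}$$

The form $u(x)=g(x)-g(\pi x)$ vanishes on $L$. By (6.2), its norm and its modulus on $\Gamma^n$ are at most $C$.

*The selected blocks.* There are at most $r^r$ elements of $\prod_{j\in I_0}S_j$, and each determines a point $\pi x$. For each such point select a block in which it is farthest from $\Gamma$. Add these blocks to $I_0$, obtaining a set $I$ with $|I|\le r+r^r$.

Put $\kappa_1=\kappa\beta/Q$. Call $x\in\Gamma^n$ *close* if $|x_I-y_I|\le\kappa_1$ for some $y\in L$. A close point has $x_j\in S_j$ for all $j\in I$.

For a close point, (6.2) applied to $x-y$ shows that $(\pi x)_j$ is within $C\kappa_1$ of $\Gamma$ for every $j\in I$. Since $I$ contains a block in which $\pi x$ is farthest from $\Gamma$, the same is true in every block. Moreover, $(\pi x)_j\in L_j$ and $C\kappa_1\le\kappa$, so the nearest point of $\Gamma$ lies in $S_j$. Hence $|g(\pi x)|\le4^rC\kappa_1\le\beta/4$, and

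$$u(x)\ge\beta/4\quad\text{for all close typical }x. \tag{6.3}$$

*The second form.* Choose a uniform random unit vector $v$ in the orthogonal complement of $L_I$, and extend it by zeros outside $I$. Then $v\perp L$. The complement has dimension between 3 and $C$.

Put $\kappa_2=\kappa_1Q^{-|I|-1}$. For a fixed point $x$ that is not close,

$$\Pr\{|\langle v,x\rangle|\le\kappa_2\}\le C\kappa_2/\kappa_1<Q^{-|I|}.$$

There are only $Q^{|I|}$ restrictions $x_I$. We can therefore fix $v$ so that $|\langle v,x\rangle|>\kappa_2$ for every $x\in\Gamma^n$ that is not close.

*Combining the forms.* On close points, $|\langle v,x\rangle|$ takes at most $r^{|I|}$ values. The intervals $(\rho\beta/Q,\rho Q]$ corresponding to

$$\rho=\kappa_2Q^{-1}(\beta/Q^2)^i,\qquad i=0,1,\dots,r^{|I|},$$

are disjoint. Choose $\rho$ whose interval contains none of these values. Every $x\in\Gamma^n$ then falls into one of two cases.

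- If $|\langle v,x\rangle|>\rho Q$, then $|\langle v,x\rangle+\rho u(x)|\ge\rho(Q-C)\ge\rho$.
- Otherwise $x$ is close and $|\langle v,x\rangle|\le\rho\beta/Q$. If $x$ is typical, (6.3) gives $\langle v,x\rangle+\rho u(x)\ge\rho\beta/8$.

Identify $u$ with its coefficient vector and put $w=(v+\rho u)/2$. Then $w\perp L$, $|w|\le1$, and $|\langle w,x\rangle|\ge\rho\beta/16$ at all typical points. Since $|I|$ is bounded in terms of $r$, the last quantity is at least $Q^{-a}$ for some $a=a(r)$. ∎

**Proof of the lower estimate in Theorem 4.3.** Take

$$n=\lfloor m/(4r+2)\rfloor,\qquad D=(2r+1)n,\qquad Q=\lfloor(3\varepsilon\sqrt m)^{-1/a}\rfloor.$$

There is $c_0=c_0(r)>0$ such that $m\varepsilon^2\le c_0$ implies $Q\ge\max\{Q_0,(4r)^2\}$. In this case Lemma 6.2 shows that $\theta=x/\sqrt D$ satisfies (6.1) with $\delta=Q^{-n/4}$. By Lemma 6.1,

$$\ln(3T)\ge\frac n4\ln Q\ge c_r\tau.$$

If $m\varepsilon^2>c_0$, then $\tau\le\min\{m\ln(1+1/c_0),\varepsilon^{-2}\}$. The estimate then follows from (4.1), after decreasing $c_r$. ∎

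**Proof of Theorem 4.2.** Put $n=\lfloor1/(25\varepsilon^2)\rfloor$ and $\ell=Kn$. Draw independent uniform indices $i_1,\dots,i_\ell\in\{1,\dots,m\}$ and a fair bit $b$. Let $Z=\{0,1,\dots,\ell\}$, $h(0)=0$, $f(0)=b$, and

$$h(t)=\tfrac12\big(e_{i_t}-\mathbf 1/\sqrt m\big),\qquad f(t)=-1\qquad(1\le t\le\ell).$$

Ties are broken in favor of the least index.

Split $1,\dots,\ell$ into $K$ groups of size $n$. For one group, let $G$ be the set of its indices $i_t$, and let $\lambda$ be the indicator vector of $G$ divided by $\sqrt{|G|}$. For every $t$ in the group,

$$\langle\lambda,h(t)\rangle=\frac{1-|G|/\sqrt m}{2\sqrt{|G|}}\ge\frac1{4\sqrt n}>\varepsilon.$$

Hence $v_K(\varepsilon)=p_*=b$.

A vector $\lambda\ge0$ excludes the point $t$ only if its coordinate $i_t$ exceeds $\langle\lambda,\mathbf 1\rangle/\sqrt m$. At most $\sqrt m$ of its coordinates do so.

Call step $t$ *exceptional* if its aggregated problem excludes the point $t$. If no earlier step was exceptional, all earlier answers lie in $\{1,\dots,t-1\}$, and the weights at step $t$ are independent of $i_t$. The probability of an exceptional step among the first $\ell$ is therefore at most $\ell r/\sqrt m\le1/4$.

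Without such a step the method learns nothing about $b$. With at most $\ell$ steps it succeeds with probability at most $5/8<2/3$. ∎

**Remark 6.1** Digas, et al. (1998) also require in each subproblem that the objective be at least the current lower bound. This does not affect our lower estimates, since in all the constructions that bound stays equal to $-1$ until the optimum is found.

**Remark 6.2** Theorem 3.1 has no analogue for the maximum norm. Suppose that $\max_i|h_i|\le1$, that the weight vectors in (2.5) have coordinate sum at most 1, and that $\varepsilon=1/2$ and $r\le m/2$.

Intersect $[-1,1]^m$ with the orthogonal complement of $r$ weight vectors. A vertex $w$ of the intersection has at least $m/2$ coordinates equal to $\pm1$. Changing its sign if necessary, we may assume that at least $m/4$ equal 1. Then $K$ independent uniform indices miss all of these with probability at most $(3/4)^K$.

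Repeat the proof of Lemma 6.1 with $z(w)=(4w-\mathbf 1)/5$, retaining $w$ when it equals 1 at one of the chosen indices. The $K$ corresponding coordinate vectors certify the optimum, and at least $\frac13(4/3)^K$ steps are needed.
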